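# Minimax Regret for Contextual Combinatorial Bandits with Probabilistically Triggered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of linear contextual combinatorial bandits with probabilistically triggered arms (C²MAB-T) under the triggering probability and variance modulated (TPVM) smoothness condition, when arms are triggered one after another. For dimension $d$, batch size $K$, smoothness coefficient $B_v$ and a large enough horizon $T$, it is $\Theta\big(B_v d\sqrt{T\log (KT)}\big)$. Only universal constants are hidden. The best previous bound, due to Liu et al. (2023), has leading term $B_vd\sqrt T\log T$. It also requires smooth triggering probabilities and contains a term proportional to $1/\sqrt{p_{\min}}$, which can be exponential in $K$. We remove the extra $\sqrt{\log T}$, the extra smoothness assumption and the dependence on $p_{\min}$. Our algorithm is a variance-adaptive UCB method that works with an approximation oracle and discounts old data, although the environment is stationary. We also show that every bounded reward determined by the observed outcomes satisfies TPVM. For such rewards the whole bound is polylogarithmic in $K$, which saves a factor $\tilde\Theta(\sqrt{|E|})$ for influence maximization on an arbitrary graph with edge set $E$.

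## 1 Introduction

**Table 1.** Regret bounds for C²MAB-T, up to constants. Here $L=\log(KT)$. The coefficient $B_p$ belongs to the additional smoothness condition that Liu et al. (2023) place on triggering probabilities.

| Result | Condition | Regret |
|---|---|---|
| Liu et al. (2023), Thm. 3 | TPVM, $\lambda\ge1$, and $B_p$ | $B_vd\sqrt T\log T+B_v\sqrt{B_p}(KT)^{1/4}(d\log T)^{3/2}/\sqrt{p_{\min}}$ |
| Liu et al. (2023), Thm. 3 | TPVM, $\lambda\ge2$, and $B_p$ | $B_vd\sqrt T\log T+B_vB_p\sqrt K(d\log T)^2/\sqrt{p_{\min}}$ |
| **Theorem 1** | TPVM, $\lambda\ge1$ | $B_vd\sqrt{TL}+B_1(K+dL)dL$ |
| **Theorem 2** | observable reward in $[0,R_{\max}]$ | $R_{\max}(d\sqrt{TL}+d^2L^2)$ |
| **Theorem 3** (lower bounds) | TPVM; cascading bandits | $B_vd\sqrt{TL}$; $d\sqrt{TL}$ |
| **Proposition 1** (lower bound) | TPVM, $\lambda=1$ | $B_1Kd$ |

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly selects an action that involves several base arms. Often the arms it gets to observe are random. A user reads a ranked list only up to the first click, and a diffusion exposes only the edges it reaches. CMAB with probabilistically triggered arms (CMAB-T) models this kind of feedback (Chen et al., 2016; Wang and Chen, 2017).

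When there are many arms, it is natural to assume that their means are linear in known $d$-dimensional features. Liu et al. (2023) introduced the resulting model, C²MAB-T. Their main theorem gives the first two rows of Table 1 and leaves three questions open. Is the leading term optimal? Must the triggering probabilities be smooth? Is the dependence on the smallest positive triggering probability $p_{\min}$ necessary? The last question matters even for a list of $K$ items with click probability $1/2$. There $p_{\min}\le 2^{1-K}$, so the second term dominates until $T$ is exponential in $K$.

**Contributions.** We answer all three questions in the negative.

First, we give an algorithm with regret $O(B_vd\sqrt{TL}+B_1(K+dL)dL)$ under TPVM (Theorem 1). Standard optimistic analyses pay for the total information gain, which is of order $dL$, once in the confidence radius and once in the sum of confidence widths. We discount the data with a memory of $T/L$ rounds and prove a confidence bound that depends only on the *discounted* information gain. The information-gain part of the squared radius then averages $O(d)$ over time, while the total information gain remains $O(dL)$.

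Second, we prove that every bounded reward determined by the observed outcomes satisfies TPVM, with coefficients proportional to its range. For these rewards we also remove the additive term that is linear in $K$ (Theorem 2).

Third, we prove lower bounds that match both leading terms, including the factor $\sqrt{\log(KT)}$ (Theorem 3). We also show that an additive term $B_1Kd$ is unavoidable under TPVM alone (Proposition 1), and that the sequential nature of triggering cannot simply be dropped (Proposition 2).

**Related Work.** Contextual CMAB without triggering was studied by Qin et al. (2014) and Takemura et al. (2021). The TPVM condition is due to Liu et al. (2022). For logistic arm means, Liu et al. (2024) obtain $\tilde O(B_vd\sqrt T+B_1\kappa d^2)$ under TPVM, where $1/\kappa$ is a lower bound on every arm's variance. Our linear model allows variances to vanish.

For cascading bandits with linear means, Li et al. (2016) obtain $\tilde O(d\sqrt{KT}/p_{\min})$, and Vial et al. (2022) obtain the leading term $\tilde O(\sqrt{d(d+K)T})$. For logistic-type click models, Choi et al. (2023, 2025) give leading terms that do not grow polynomially with $K$, with logarithmic factors left open. Influence maximization with linear edge probabilities was introduced by Wen et al. (2017).

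For linear contextual bandits, the case $K=1$, the rate $d\sqrt{T\log T}$ is known. Li et al. (2019) proved the lower bound, and our construction adapts their idea of phases with growing feature scales. Randomized methods attain the rate (Foster et al., 2020; Zhang, 2022). An elimination method comes within iterated logarithms for oblivious contexts (Li et al., 2021). These methods use designs over actions, exact optimal values, or elimination of actions, none of which an approximation oracle supplies. The index methods of Abbasi-Yadkori et al. (2011) and Oh and Lee (2026) have regret bound $O(d\sqrt T\log T)$.

Several of our tools come from earlier work. Discounted least squares is standard for non-stationary bandits (Russac et al., 2019), although we know of no earlier use of it to sharpen a stationary bound. Weighting by optimistic variances is due to Lattimore et al. (2015). The recursion behind our confidence bound follows Dani et al. (2008) and Zhou et al. (2021). Our rule for choosing a confidence level is related to reward-biased estimation (Hung et al., 2021). From Liu et al. (2023) we take the replacement of triggering probabilities by triggering indicators inside expectations.

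## 2 Problem Setting

Write $[n]=\{1,\dots,n\}$, $\|x\|_G=\sqrt{x^\top Gx}$ and $v(x)=x(1-x)$. The function $v$ is 1-Lipschitz on $[0,1]$. Logarithms are natural unless a base is shown. Throughout, $T\ge3$, so $L=\log(KT)\ge1$.

There are $m$ base arms, an action set $\mathcal S$, and an unknown vector $\theta^*\in\mathbb R^d$ with $\|\theta^*\|_2\le1$. Round $t$ proceeds as follows.

1. The environment reveals features $\phi_t(i)\in\mathbb R^d$, which may depend on the past. They satisfy $\|\phi_t(i)\|_2\le1$ and $\mu_{t,i}:=\langle\theta^*,\phi_t(i)\rangle\in[0,1]$.
2. The learner chooses $S_t\in\mathcal S$.
3. Independent outcomes $X_{t,i}\sim\mathrm{Bernoulli}(\mu_{t,i})$ are drawn, and a random set $\tau_t$ of at most $K$ arms is triggered.
4. The learner sees $\tau_t$ and $(X_{t,i})_{i\in\tau_t}$, and earns $R(S_t,X_t,\tau_t)\ge0$.

For $\mu\in[0,1]^m$, let $r(S;\mu)$ be the expected reward of $S$ under independent outcomes with means $\mu$. An $(\alpha,\beta)$-approximation oracle takes $\mu$ and, with probability at least $\beta$, returns an action $S$ with $r(S;\mu)\ge\alpha\max_{S'}r(S';\mu)$. With $S_t^*$ maximizing $r(\cdot;\mu_t)$, the regret is
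$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\alpha\beta\,r(S_t^*;\mu_t)-r(S_t;\mu_t)\big).
$$

### 2.1 Key Quantities and Conditions

Let $p_i^{\mu,S}$ be the probability that $S$ triggers arm $i$ under means $\mu$. Note that $\sum_ip_i^{\mu,S}\le K$.

**Condition 1 (Sequential triggering).** Each action has a rule that generates $\tau$ one arm at a time. Given a fresh random seed, independent of the outcomes, and the outcomes revealed so far in the round, the rule either stops or names a new arm to reveal.

**Condition 2 (Monotonicity).** Each function $r(S;\cdot)$ is nondecreasing in every coordinate.

**Condition 3 (TPVM smoothness; Liu et al., 2022, 2023).** There are coefficients $(B_v,B_1,\lambda)$ such that, for all $S$, all $\mu,\mu'\in(0,1)^m$ and all $\zeta,\eta\in[-1,1]^m$ with $\mu'=\mu+\zeta+\eta$,
$$
|r(S;\mu')-r(S;\mu)|\le B_v\sqrt{\sum_i(p_i^{\mu,S})^\lambda\frac{\zeta_i^2}{v(\mu_i)}}+B_1\sum_ip_i^{\mu,S}|\eta_i|.\tag{1}
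$$

If (1) holds for some $\lambda\ge1$, it holds for $\lambda=1$. It also extends to $\mu,\mu'\in[0,1]^m$, provided $\zeta_i=0$ whenever $v(\mu_i)=0$ and those terms are read as zero. To see this, shrink $\mu$ and $\mu'$ toward $(1/2,\dots,1/2)$ and pass to the limit, using that $r$ and $p_i$ are polynomials in $\mu$.

**Remark 1 (On Condition 1).** The learner need not know the rule or see the order of the arms. The condition holds in every application in Liu et al. (2023). That paper states only the weaker assumption $\mathbb E[X_i\mid i\in\tau]=\mathbb E[X_i]$, but its concentration proof applies a martingale inequality to the triggered arms one by one. Condition 1 is what justifies that step. Proposition 2 shows that under the weaker assumption alone, no algorithm can avoid a factor $\sqrt K$ in the leading term.

## 3 Algorithm and Regret Analysis under the TPVM Condition

The algorithm takes an integer $N\ge1$, the number of oracle calls per round, and a scale $A>0$. It uses the constants
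$$
\gamma=\frac{T}{T+L},\qquad\bar\rho=4\sqrt{dL},\qquad z_0=2^{1-N}\log T,\qquad\nu=2A\sqrt{\frac{dL}{(d+z_0)T}},
$$
and the $N$ confidence levels $\mathcal Z=\{z_0,2z_0,4z_0,\dots,\log T\}$.

**Algorithm 1 (DVAC²-UCB: discounted variance-adaptive UCB).** Set $G_1=I$, $b_1=0$ and $\Lambda_1=0$. For $t=1,\dots,T$:

1. Let $\hat\theta_t=G_t^{-1}b_t$. For each arm $i$, let $\hat\mu_{t,i}$ be $\langle\hat\theta_t,\phi_t(i)\rangle$ clipped to $[0,1]$, and set
$$w_{t,i}=\|\phi_t(i)\|_{G_t^{-1}},\qquad\bar V_{t,i}=v(\hat\mu_{t,i})+\bar\rho\,w_{t,i}.$$
2. For each $z\in\mathcal Z$, set
$$\rho_t(z)=\sqrt{1+2\Lambda_t+8z},\qquad\bar\mu^z_{t,i}=\min\{1,\hat\mu_{t,i}+\rho_t(z)w_{t,i}\},\qquad S_t^z=\mathrm{ORACLE}(\bar\mu_t^z).$$
3. Choose $z_t\in\mathcal Z$ maximizing $r(S_t^z;\bar\mu_t^z)-\nu z$. Play $S_t=S_t^{z_t}$, and write $\bar\mu_t=\bar\mu_t^{z_t}$.
4. Let $M_t=\sum_{i\in\tau_t}\phi_t(i)\phi_t(i)^\top/\bar V_{t,i}$ and $\ell_t=\log\det(G_t+M_t)-\log\det G_t$. Update
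$$G_{t+1}=\gamma(G_t+M_t),\qquad b_{t+1}=\gamma\Big(b_t+\sum_{i\in\tau_t}\frac{\phi_t(i)X_{t,i}}{\bar V_{t,i}}\Big),\qquad\Lambda_{t+1}=\gamma(\Lambda_t+\ell_t).$$

An arm with zero feature vector has $\mu_{t,i}=\bar\mu^z_{t,i}=0$. Such arms are omitted from all sums, both here and in the proofs.

We call $\ell_t$ the information gain of round $t$, so $\Lambda_t$ is the discounted information gain. Put $q_{t,i}=w_{t,i}^2/\bar V_{t,i}$. The first lemma is deterministic.

**Lemma 1 (Information gain).** On every sample path,
$$
\sum_{t=1}^T\ell_t\le3dL,\qquad\sum_{t=1}^T\Lambda_t\le3dT,\qquad\min\Big\{1,\sum_{i\in\tau_t}q_{t,i}\Big\}\le2\ell_t .
$$
In particular, $\rho_t(z)\le\bar\rho$ for all $z\in\mathcal Z$.

**Lemma 2 (Discounted confidence bound).** Under Condition 1, for each $t\in[T]$ and $0\le z\le\log T$,
$$
\Pr\big[\|\hat\theta_t-\theta^*\|_{G_t}>\rho_t(z)\big]\le2e^{-z}.
$$

The proofs are in Appendices A.1 and A.2. We can now state the main result.

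**Theorem 1.** Assume Conditions 1–3 with $\lambda\ge1$. For any $N\ge1$, Algorithm 1 with $A=B_v$ and an $(\alpha,\beta)$-approximation oracle satisfies
$$
\mathrm{Reg}(T)\le44B_v\sqrt{d(d+z_0)TL}+10B_1KdL+768B_1d^2L^2 .
$$
The choice $N=N^*:=1+\lceil\log_2\max\{1,(\log T)/d\}\rceil$ gives $z_0\le d$, and hence
$$
\mathrm{Reg}(T)=O\Big(B_vd\sqrt{T\log(KT)}+B_1Kd\log(KT)+B_1d^2\log^2(KT)\Big).
$$

**Discussion.** When $K$ is at most polynomial in $T$, the leading term improves on Theorem 3 of Liu et al. (2023) by a factor of order $\sqrt{\log T}$. The remaining terms are polylogarithmic in $T$ and involve neither $p_{\min}$ nor $B_p$. They do involve $B_1$, which is at most $B_v$ in all applications of Section 5.

There is a further gain in $K$. The earlier proof takes a ridge parameter of at least $4K$, whose square root enters the confidence radius. It therefore also produces a term $B_v\sqrt{KdTL}$, which the statement quoted in Table 1 omits. In Theorem 1, no power of $K$ multiplies $\sqrt T$.

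With $N=1$, step 3 is trivial. The algorithm then calls the oracle once per round, never evaluates $r$, and need not know $B_v$. Its leading term is $O(B_v\sqrt{d(d+\log T)TL})$, which is already optimal when $d\ge\log T$. For smaller $d$, the optimal rate uses $N^*=O(\log\log T)$ oracle calls and evaluations of $r$ per round.

The theorem also covers the 1-norm condition $|r(S;\mu')-r(S;\mu)|\le B_1\sum_ip_i^{\mu,S}|\mu_i'-\mu_i|$ of Wang and Chen (2017). By Cauchy–Schwarz, this condition implies (1) with $B_v=B_1\sqrt K/2$ and $\lambda=1$. The leading term becomes $B_1d\sqrt{KTL}$, compared with $B_1d\sqrt{KT}\log T$ in Theorem 1 of Liu et al. (2023).

**Analysis.** The earlier proof applies (1) at a vector whose variances equal the regression weights. The triggering probabilities are then evaluated at the wrong point, and correcting this brings in $B_p$ and $p_{\min}$.

We apply (1) at the true mean $\mu_t$, as Liu et al. (2022) do without contexts. An arm is charged to $\zeta$ if its weight is comparable to its true variance and $q_{t,i}\le1/K$. Every other arm has error at most $(K+128dL)q_{t,i}$ and is charged to $\eta$. By Lemma 1, these other arms contribute only the additive terms.

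For $N=1$, the arms charged to $\zeta$ cost about $B_v(\sum_t\rho_t^2)^{1/2}(\sum_t\ell_t)^{1/2}$. Lemma 1 bounds the two sums by $O((d+\log T)T)$ and $O(dL)$. For larger $N$, step 3 lets us compete with the smallest level that is valid in each round. By Lemma 2, that level has mean at most $z_0+4$. The full proof is in Appendices A.3 and A.4.

## 4 Observable Rewards and Lower Bounds

### 4.1 Results and Analysis for Observable Rewards

**Condition 4 (Bounded observable reward).** The reward $R(S,X,\tau)$ lies in $[0,R_{\max}]$ and depends on $X$ only through $(X_i)_{i\in\tau}$.

**Lemma 3.** Fix a sequential rule, and let $f\in[0,1]$ be a function of its seed and of the arms and outcomes it reveals. Let $\mu,\mu'\in[0,1]^m$ satisfy $\mu'=\mu+\zeta+\eta$, with $\zeta_i=0$ whenever $v(\mu_i)=0$. If $p_i$ is the probability under $\mu$ that arm $i$ is revealed, then
$$
|\mathbb E_{\mu'}f-\mathbb E_\mu f|\le\frac32\sqrt{\sum_ip_i\frac{\zeta_i^2}{v(\mu_i)}}+\sum_ip_i|\eta_i|.
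$$
In particular, Conditions 1 and 4 imply TPVM with coefficients $(\tfrac32R_{\max},R_{\max},1)$.

**Theorem 2.** Assume Conditions 1, 2 and 4. For any $N\ge1$, Algorithm 1 with $A=\frac32R_{\max}$ satisfies
$$
\mathrm{Reg}(T)\le66R_{\max}\sqrt{d(d+z_0)TL}+778R_{\max}d^2L^2 .
$$
For $N=N^*$, this is $O\big(R_{\max}(d\sqrt{TL}+d^2L^2)\big)$.

**Discussion.** No smoothness condition needs to be checked, and $K$ appears only inside logarithms. The regret is also at most $R_{\max}T$, and $\min\{T,d^2L^2\}\le dL\sqrt T$. Hence $\mathrm{Reg}(T)=O(R_{\max}dL\sqrt T)$ at every horizon, even with $N=1$.

**Analysis.** Lemma 3 follows from a total-variance argument on the decision tree of the rule, of the kind used in reinforcement learning (Azar et al., 2013). To prove Theorem 2, we apply the lemma to a rule that halts before the revealed values $q_{t,i}$ sum to more than one. The probability of halting is itself controlled by the information gain. See Appendix B.

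### 4.2 Lower Bounds

In this subsection $\alpha=\beta=1$. The learner may know the reward function and the triggering mechanism.

**Theorem 3.** Let $d\ge2$, $K\ge1$ and $T\ge d^3L$. For every algorithm, the following hold with feature sequences fixed in advance.

1. For any $B_v>0$, $B_1\ge2B_v/\sqrt K$ and $\lambda\ge1$, some instance satisfying Conditions 1–3 with these coefficients has $\mathrm{Reg}(T)=\Omega(B_vd\sqrt{TL})$.
2. Some disjunctive cascading bandit with lists of length $K$ has $\mathrm{Reg}(T)=\Omega(d\sqrt{TL})$.

**Discussion.** The restriction on $B_1$ loses nothing for $\lambda=1$, since (1) always remains true with $B_v$ replaced by $B_1\sqrt K/2$. Together with Theorem 1, part 1 shows that the minimax regret under TPVM is $\Theta(B_vd\sqrt{TL})$ whenever
$$T\ge\max\{d^3L,\ (B_1/B_v)^2(K+dL)^2L\}.$$
Together with Theorem 2, part 2 shows that the minimax regret of linear contextual cascading bandits is $\Theta(d\sqrt{TL})$ whenever $T\ge\max\{d^3L,d^2L^3\}$. This range allows $K$ to be superpolynomial in $T$, so the dependence on $\log K$ cannot be removed.

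The next two results concern the additive term of Theorem 1 and the need for Condition 1.

**Proposition 1.** Let $d\ge2$, $0<B_v\le B_1\sqrt K/2$ and $T\ge dKB_1^2/(16B_v^2)$. Every algorithm has regret at least $B_1Kd/16$ on some instance satisfying Conditions 1–3 with coefficients $(B_v,B_1,1)$.

**Proposition 2.** Let $d\ge2$ and $T\ge d^3\log T$, and let $K\ge128\log T$ be a multiple of 8. Suppose Condition 1 is replaced by $\mathbb E[X_i\mid i\in\tau]=\mathbb E[X_i]$. Then every algorithm has regret $\Omega(B_vd\sqrt{KT\log T})$ on some instance satisfying Conditions 2 and 3 with coefficients $(B_v,2B_v/\sqrt K,2)$.

In both propositions, the triggering probabilities do not depend on $\mu$. The propositions therefore also apply under the additional smoothness condition of Liu et al. (2023), with $B_p=0$.

**Analysis.** For Theorem 3, the parameter stores $J=\Theta(L)$ sign vectors at geometrically decreasing scales. The features in phase $j$ cancel the first $j-1$ vectors and magnify the $j$-th. Earlier phases say little about that vector, so each phase costs order $d\sqrt{T/J}$, and the total is $d\sqrt{TJ}$. Observing $K$ arms per round lets the learner resolve finer scales, which is why $J$ grows with $\log K$. All three proofs are in Appendix C.

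## 5 Applications

**Table 2.** Regret in applications, up to constants, with $N=N^*$. Here $n$ is the number of nodes or targets, and $K=|E|$ for influence maximization. A dagger marks an earlier bound that has a further term proportional to $1/\sqrt{p_{\min}}$.

| Application | Liu et al. (2023) | This paper |
|---|---|---|
| Influence maximization, any graph | $nd\sqrt{KT}\log T$ | $n(d\sqrt{TL}+d^2L^2)$ |
| Disjunctive or conjunctive cascades | $d\sqrt T\log T$ † | $d\sqrt{TL}+d^2L^2$ |
| Multi-layered network exploration | $d\sqrt{nT}\log T$ † | $d\sqrt{nTL}+(K+dL)dL$ |
| Probabilistic maximum coverage | $d\sqrt{nT}\log T$ | $d\sqrt{nTL}+(K+dL)dL$ |

All of these rewards are monotone. We check the other conditions below.

**Influence maximization.** The arms are the edges of a directed graph, and an action is a seed set. The reward counts the nodes reachable from the seeds through edges with outcome 1. The triggered arms are the edges leaving those nodes. Breadth-first search reveals them sequentially and determines the reward, so Theorem 2 applies with $R_{\max}=n$.

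Lemma 3 also gives TPVM with $B_v=3n/2$ on every graph, whereas Liu et al. (2022) verified a directional version for acyclic graphs. Exact influence is hard to compute, so the efficient choice here is $N=1$. Its regret is $O(nd\sqrt T\log(|E|T))$ at every horizon, which still removes the factor $\sqrt{|E|}$.

**Cascading bandits.** In the disjunctive form, a list is revealed up to its first 1, and the reward is 1 if such an item exists. In the conjunctive form, it is revealed up to its first 0, and the reward is 1 if no such item exists. Theorem 2 applies with $R_{\max}=1$, for any family of feasible lists.

**Coverage and network exploration.** In both problems, the reward is a sum over $n$ targets, and different targets involve disjoint sets of arms. A target is covered if one of its selected incoming arms has outcome 1. In coverage, a covered target earns 1. In network exploration, it triggers a weight arm and earns that arm's outcome. Applying Lemma 3 to each target and summing with Cauchy–Schwarz gives TPVM with coefficients $(\frac32\sqrt n,1,1)$. Theorem 1 then applies.

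## 6 Conclusion

For large horizons, the minimax regret of C²MAB-T with sequential triggering and TPVM smoothness is $\Theta(B_vd\sqrt{T\log(KT)})$. A discounted UCB algorithm attains it without any dependence on $p_{\min}$.

Two questions remain. Our additive term $B_1(K+dL)dL$ is within a factor $O(L)$ of the lower bound when $K\ge dL$, but its exact order is open. Also, Theorem 3 uses exponentially many base arms. With few arms, a better dependence on $d$ may be possible, as it is for $K=1$ (Jin, 2026).

# Appendix

Appendix A proves the results of Section 3, Appendix B those of Section 4.1, and Appendix C those of Section 4.2.

## A Proofs under the TPVM Condition (Section 3)

Write $Y_t=\|\hat\theta_t-\theta^*\|_{G_t}^2$. Clipping does not increase the distance to $\mu_{t,i}$, so Cauchy–Schwarz gives
$$
|\hat\mu_{t,i}-\mu_{t,i}|\le\sqrt{Y_t}\,w_{t,i}.\tag{2}
$$
Since $v$ is 1-Lipschitz, it follows that
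$$
Y_t\le\bar\rho^2\quad\Longrightarrow\quad v(\mu_{t,i})\le\bar V_{t,i}\le v(\mu_{t,i})+2\bar\rho\,w_{t,i}.\tag{3}
$$

### A.1 Proof of Lemma 1

Let $s_t^2$ be the largest eigenvalue of $G_t$. Then $\bar V_{t,i}\ge w_{t,i}\ge\|\phi_t(i)\|_2/s_t$, so each summand of $M_t$ has operator norm at most $s_t$. Hence $s_{t+1}^2\le s_t^2+Ks_t$, which gives $s_{t+1}\le s_t+K/2$. Therefore $s_{T+1}\le1+KT/2\le KT$.

Summing the identity $\log\det G_{t+1}=\log\det G_t+\ell_t+d\log\gamma$ gives
$$
\sum_t\ell_t=\log\det G_{T+1}+dT\log(1+L/T)\le2dL+dL.
$$
Next, $\Lambda_t=\sum_{s<t}\gamma^{t-s}\ell_s$ and $\gamma/(1-\gamma)=T/L$. Thus $\sum_t\Lambda_t\le(T/L)\cdot3dL=3dT$. Also $\Lambda_t\le3dL$, so $\rho_t(z)^2\le1+6dL+8L\le\bar\rho^2$ for $z\in\mathcal Z$.

Finally, $\det(I+P)\ge1+\operatorname{tr}P$ for positive semidefinite $P$. Taking $P=G_t^{-1/2}M_tG_t^{-1/2}$ gives $\ell_t\ge\log(1+\sum_{i\in\tau_t}q_{t,i})$. The third inequality of the lemma follows from $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$. ∎

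### A.2 Proof of Lemma 2

Split each round into $K$ observation steps followed by one discounting step, and track a state $(G,b,\Lambda,\Gamma)$ starting from $(I,0,0,0)$.

- An observation step processes the next arm $i$ named by the rule of Condition 1. It adds $\phi_t(i)\phi_t(i)^\top/\bar V_{t,i}$ to $G$ and $\phi_t(i)X_{t,i}/\bar V_{t,i}$ to $b$. It adds the resulting increase of $\log\det G$ to both $\Lambda$ and $\Gamma$. If the rule has stopped or the feature is zero, the step does nothing.
- The discounting step multiplies $G$, $b$ and $\Lambda$ by $\gamma$, and leaves $\Gamma$ unchanged.

At the start of round $t$, the first three components are $(G_t,b_t,\Lambda_t)$. By Lemma 1, $\Gamma\le3dL$ throughout.

Let $Y=\|b-G\theta^*\|_{G^{-1}}^2$. It equals $Y_t$ at the start of round $t$ and is initially at most 1. A discounting step multiplies it by $\gamma$. Let $I_n$ be the indicator that $Y\le\bar\rho^2$ after each of the first $n$ steps.

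**One observation.** Suppose $I_n=1$ and step $n+1$ processes arm $i$ in round $t$. Condition on everything before its outcome is revealed, including the identity of the arm. With $G$ and $b$ denoting the current state, write
$$
\phi=\phi_t(i),\quad\bar V=\bar V_{t,i},\quad\xi=X_{t,i}-\mu_{t,i},\quad u=\langle\phi,G^{-1}b-\theta^*\rangle,\quad w=\|\phi\|_{G^{-1}}.
$$
By Condition 1 and (3), we have $\mathbb E\xi=0$, $|\xi|\le1$ and $\mathbb E\xi^2\le\bar V$. Since $G\succeq G_t$, we also have $|u|\le\bar\rho w\le\bar\rho w_{t,i}\le\bar V$.

The step adds $\phi\xi/\bar V$ to $b-G\theta^*$. By the Sherman–Morrison formula, the change in $Y$ is
$$
\Delta Y=\frac{2u\xi}{\bar V}+\frac{w^2\xi^2}{\bar V^2}-\frac{(u+w^2\xi/\bar V)^2}{\bar V+w^2}
=\frac{2u\xi-u^2+w^2\xi^2/\bar V}{\bar V+w^2}.
$$
Put $a=u/(\bar V+w^2)$ and $c=w^2/(\bar V+w^2)$. Then
$$
\Delta Y\le2a\xi-a^2\bar V+\frac{c\,\xi^2}{\bar V},\qquad|a|\le1,\qquad\frac c{\bar V}\le\frac{w^2}{\bar V^2}\le1,\qquad c\le\log\Big(1+\frac{w^2}{\bar V}\Big)=\Delta\Gamma .
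$$
Using $e^x\le1+x+x^2$ on $[-1,1]$ and $e^x\le1+2x$ on $[0,1]$, we get
$$
\mathbb E\,e^{a\xi/2-a^2\bar V/4}\le1,\qquad\mathbb E\,e^{c\xi^2/(4\bar V)}\le e^{c/2}.
$$
By Cauchy–Schwarz, $\mathbb E\,e^{\Delta Y/8}\le e^{c/4}$. Since $\Delta\Lambda=\Delta\Gamma\ge c$,
$$
\mathbb E\,e^{(\Delta Y-2\Delta\Gamma)/8}=\mathbb E\,e^{(\Delta Y-2\Delta\Lambda)/8}\le1.\tag{4}
$$

**The weights remain valid.** Stop the process $\exp((Y-1-2\Gamma)/8)$ the first time that $Y>\bar\rho^2$. Discounting steps cannot increase it. By (4), the stopped process is a nonnegative supermartingale with initial value at most 1. If it is stopped, its value is at least $\exp((16dL-1-6dL)/8)\ge T$. Markov's inequality gives
$$
\Pr[I_n=0]\le1/T\quad\text{for every }n.\tag{5}
$$

**The discounted bound.** Let $W_n$ be the value of $(Y-1-2\Lambda)/8$ after step $n$. We show by induction that $\mathbb E[I_ne^{W_n}]\le1$. This holds initially. Observation steps preserve it, by (4) and $I_{n+1}\le I_n$. At a discounting step, $W_{n+1}\le\gamma W_n$, so Jensen's inequality gives
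$$
\mathbb E[I_{n+1}e^{W_{n+1}}]\le\mathbb E\big[(I_ne^{W_n})^\gamma\big]\le\big(\mathbb E[I_ne^{W_n}]\big)^\gamma\le1 .
$$
Apply Markov's inequality at the start of round $t$ and use (5). This yields
$$\Pr[Y_t>1+2\Lambda_t+8z]\le e^{-z}+1/T,$$
which is at most $2e^{-z}$ when $z\le\log T$. ∎

### A.3 From a One-Round Bound to Regret

Let $\mathcal H_t$ be the history up to and including the features of round $t$. Let $\mathbb E_t$ denote expectation given $\mathcal H_t$ and the oracle outputs of round $t$. Define
$$
\mathcal N_t=\{Y_t\le\rho_t(\log T)^2\},\qquad Q_t=\mathbb E_t\min\Big\{1,\sum_{i\in\tau_t}q_{t,i}\Big\}.
$$
Let $z_t^*$ be the smallest $z\in\mathcal Z$ with $Y_t\le\rho_t(z)^2$, or $\log T$ if there is none. Both $\mathcal N_t$ and $z_t^*$ are $\mathcal H_t$-measurable. Put
$$h_t=\rho_t(z_t)+\rho_t(z_t^*)\le2\bar\rho,\qquad\delta_{t,i}=\bar\mu_{t,i}-\mu_{t,i}.$$
On $\mathcal N_t$, inequality (2) gives $|\delta_{t,i}|\le h_tw_{t,i}$.

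Call arm $i$ *regular* in round $t$ if $v(\mu_{t,i})\ge\bar V_{t,i}/2$. On $\mathcal N_t$, we have
$$
\frac{\delta_{t,i}^2}{v(\mu_{t,i})}\le2h_t^2q_{t,i}\ \text{ for regular }i,\qquad|\delta_{t,i}|\le128dL\,q_{t,i}\ \text{ for all other }i.\tag{6}
$$
The first bound is immediate. For the second, (3) gives $\bar V_{t,i}\le4\bar\rho w_{t,i}$. Hence $w_{t,i}\le4\bar\rho q_{t,i}$ and $|\delta_{t,i}|\le8\bar\rho^2q_{t,i}$.

**Lemma 4.** Assume Conditions 1 and 2, and let $A$ be the algorithm's scale. Suppose $|r(S;\mu)-r(S;\mu')|\le D$ for all $S,\mu,\mu'$. Suppose also that, for some $C\ge0$ and every $t$, on $\mathcal N_t$,
$$
r(S_t;\bar\mu_t)-r(S_t;\mu_t)\le Ah_t\sqrt{2Q_t}+CQ_t.\tag{7}
$$
Then $\mathrm{Reg}(T)\le44A\sqrt{d(d+z_0)TL}+6CdL+4D$.

*Proof.* Lemmas 1 and 2 give $\sum_t\mathbb EQ_t\le6dL$ and $\Pr[\mathcal N_t^c]\le2/T$. Consecutive levels differ by a factor of two, so Lemma 2 also gives
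$$
\mathbb Ez_t^*=z_0+\sum_{z\in\mathcal Z,\ z<\log T}z\Pr[z_t^*>z]\le z_0+\sum_{z\in\mathcal Z}2ze^{-z}\le z_0+4\sum_{z\in\mathcal Z}\int_{z/2}^ze^{-s}\,ds\le z_0+4 .
$$

On $\mathcal N_t$, we have $\bar\mu_t^{z_t^*}\ge\mu_t$ coordinatewise by (2). The oracle guarantee, nonnegativity of rewards and monotonicity give
$$
\mathbb E\big[r(S_t^{z_t^*};\bar\mu_t^{z_t^*})\mid\mathcal H_t\big]\ge\alpha\beta\,r(S_t^*;\bar\mu_t^{z_t^*})\ge\alpha\beta\,r(S_t^*;\mu_t)-D\,\mathbf 1\{\mathcal N_t^c\}.
$$
By the choice of $z_t$, we have $r(S_t^{z_t^*};\bar\mu_t^{z_t^*})\le r(S_t;\bar\mu_t)+\nu(z_t^*-z_t)$. Therefore
$$
\mathrm{Reg}(T)\le\sum_t\mathbb E\big[r(S_t;\bar\mu_t)-r(S_t;\mu_t)+\nu(z_t^*-z_t)\big]+2D.\tag{8}
$$

Since $h_t^2\le4+8\Lambda_t+16z_t+16z_t^*$, the AM–GM inequality gives
$$
Ah_t\sqrt{2Q_t}\le\frac{\nu h_t^2}{16}+\frac{8A^2Q_t}{\nu}\le\nu\Big(\frac14+\frac{\Lambda_t}2+z_t+z_t^*\Big)+\frac{8A^2Q_t}\nu .
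$$
Inequality (7) holds on the whole sample space once $D\,\mathbf 1\{\mathcal N_t^c\}$ is added to its right side. Substitute it into (8). The terms $\nu z_t$ cancel, and $\sum_t\Lambda_t\le3dT$ gives
$$
\mathrm{Reg}(T)\le\nu T\Big(\frac14+\frac{3d}2+2z_0+8\Big)+\frac{48A^2dL}\nu+6CdL+4D .
$$
The bracket is at most $10(d+z_0)$. By the definition of $\nu$, the first two terms sum to at most $(20+24)A\sqrt{d(d+z_0)TL}$. ∎

### A.4 Proof of Theorem 1

Work on $\mathcal N_t$ and write $p_i=p_i^{\mu_t,S_t}=\mathbb E_t\mathbf 1\{i\in\tau_t\}$. Since $|\tau_t|\le K$,
$$
\sum_ip_i\min\{q_{t,i},1/K\}=\mathbb E_t\sum_{i\in\tau_t}\min\{q_{t,i},1/K\}\le Q_t.\tag{9}
$$
If $i$ is regular and $q_{t,i}\le1/K$, set $(\zeta_i,\eta_i)=(\delta_{t,i},0)$. Otherwise set $(\zeta_i,\eta_i)=(0,\delta_{t,i})$. By (6) and (9),
$$\sum_ip_i\zeta_i^2/v(\mu_{t,i})\le2h_t^2Q_t.$$

If $q_{t,i}>1/K$, then $|\eta_i|\le1=K\min\{q_{t,i},1/K\}$. If $q_{t,i}\le1/K$, then $|\eta_i|\le128dL\min\{q_{t,i},1/K\}$ by (6). Hence
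$$\sum_ip_i|\eta_i|\le(K+128dL)Q_t.$$

Applying (1) at $\mu_t$ with $\lambda=1$ now proves (7), with $A=B_v$ and $C=B_1(K+128dL)$. Taking $\zeta=0$ in (1) shows that $D=B_1K$ is admissible. Lemma 4 gives the theorem. ∎

## B Proofs for Observable Rewards (Section 4.1)

### B.1 Proof of Lemma 3

Put $\delta=\mu'-\mu$, $a=(\sum_ip_i\zeta_i^2/v(\mu_i))^{1/2}$ and $b=\sum_ip_i|\eta_i|$.

For each seed, the rule is a finite binary decision tree. Label each leaf with its value of $f$. Label an internal node that queries arm $i$ with the average of its children's labels, using weight $\mu_i'$ for outcome 1 and $1-\mu_i'$ for outcome 0. All labels lie in $[0,1]$.

Run the rule under $\mu$. Let $i_j$ be the $j$-th revealed arm and $u_j$ the label after $j$ steps. The process stays constant once it reaches a leaf, and sums over $j$ run over the steps actually taken. Then $\mathbb Eu_0=\mathbb E_{\mu'}f$, the final label is $f$, and
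$$
u_j=u_{j-1}+g_j(X_{i_j}-\mu'_{i_j}).
$$
Here $g_j\in[-1,1]$ is the difference between the labels of the two children, and it is known before step $j$.

Given the past, $u_j$ has mean $u_{j-1}-g_j\delta_{i_j}$ and variance $g_j^2v(\mu_{i_j})$. Define
$$
F=\mathbb E\sum_j|g_j\delta_{i_j}|,\qquad U=\mathbb E\sum_jg_j^2v(\mu_{i_j}).
$$
Telescoping gives $|\mathbb E_{\mu'}f-\mathbb E_\mu f|\le F$. Cauchy–Schwarz gives $F\le a\sqrt U+b$. Moreover,
$$
\mathbb E[v(u_j)\mid\text{past}]=v(u_{j-1}-g_j\delta_{i_j})-g_j^2v(\mu_{i_j})\le v(u_{j-1})+|g_j\delta_{i_j}|-g_j^2v(\mu_{i_j}).
$$
Summing over $j$ and using $0\le v\le1/4$ gives $U\le1/4+F\le(1/2+F)^2$. Thus
$$F\le a/2+aF+b.$$

If $\frac32a+b\ge1$, the lemma is trivial. Otherwise $a<1$ and $F\le(a/2+b)/(1-a)<1$. Substituting $F<1$ into the right side of the last display gives $F\le\frac32a+b$. The TPVM statement is the case $f=R/R_{\max}$. ∎

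### B.2 Proof of Theorem 2

Work on $\mathcal N_t$, conditionally on $\mathcal H_t$ and the oracle outputs. For the analysis only, modify the rule of $S_t$ so that it halts just before revealing an arm that would push the running sum of the $q_{t,i}$ above 1. The modified rule is still sequential.

Let $\mathcal E$ be the event that it halts in this way. Let $\tilde p_i$ be the probability under $\mu_t$ that it reveals arm $i$. Since $\mathcal E=\{\sum_{i\in\tau_t}q_{t,i}>1\}$, we have
$$
\Pr\nolimits_{\mu_t}[\mathcal E]\le Q_t,\qquad\sum_i\tilde p_iq_{t,i}\le Q_t .
$$
Set $f=1$ on $\mathcal E$ and $f=R/R_{\max}$ otherwise. By Condition 4, $f$ is a function of the seed and of what the modified rule reveals. Also,
$$
r(S_t;\bar\mu_t)\le R_{\max}\mathbb E_{\bar\mu_t}f,\qquad R_{\max}\mathbb E_{\mu_t}f\le r(S_t;\mu_t)+R_{\max}Q_t .
$$
Apply Lemma 3 to the modified rule, putting $\delta_{t,i}$ in $\zeta$ for regular arms and in $\eta$ for the others. By (6),
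$$
r(S_t;\bar\mu_t)-r(S_t;\mu_t)\le R_{\max}\Big(\tfrac32h_t\sqrt{2Q_t}+(128dL+1)Q_t\Big).
$$
Lemma 4 with $A=\frac32R_{\max}$, $C=129R_{\max}dL$ and $D=R_{\max}$ completes the proof. ∎

## C Proofs of the Lower Bounds (Section 4.2)

### C.1 A Multiscale Construction

**Lemma 5.** Let $d\ge2$, $T\ge d^3L$ and $\mu_0\in[1/(2K),1/2]$. There is a finite family of pairs, each consisting of a parameter and a feature sequence, with the following properties.

- All parameters and features have norm at most 1, and all means lie in $[\mu_0/2,3\mu_0/2]$.
- In every round, $K$ arms attain the largest mean $\mu_t^{\max}$.
- Suppose a learner chooses a list $S_t$ of $K$ distinct arms in each round and sees all $K$ outcomes. Then, on some member of the family,
$$
\mathbb E\sum_{t=1}^T\sum_{i\in S_t}(\mu_t^{\max}-\mu_{t,i})\ge\frac d{320}\sqrt{\mu_0KTL}.
$$

*Proof.* **Parameters.** Put
$$
k=d-1,\qquad J=\max\{1,\lfloor L/11\rfloor\},\qquad n=\lfloor T/J\rfloor,\qquad\varepsilon=\frac18\sqrt{\frac{\mu_0}{Kn}} .
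$$
Then $L/22\le J\le L$, $n\ge d^3$ and $n\ge T/(2J)$.

We also have $16^Jk^2\le8Kn$. For $J=1$, this follows from $n\ge d^3\ge2k^2$. For $J>1$, we have $J16^J\le32^J\le(KT)^{1/3}$ and $k^2\le T^{2/3}$, so $16^Jk^2\le KT/J\le2Kn$.

Together with $\mu_0\le1/2$, $n\ge k^2$ and $1/K\le2\mu_0$, this gives
$$
4^J\varepsilon k\le\tfrac14,\qquad\tfrac43\varepsilon k\le\tfrac12\mu_0.\tag{10}
$$

**Instances.** There are $K$ arms of each type $x\in\{\pm1\}^k$. Draw $\sigma_1,\dots,\sigma_J$ independently and uniformly from $\{\pm1\}^k$, and set
$$
\vartheta_j=k^{-1/2}\sum_{l=1}^j4^{-l}\sigma_l\quad(0\le j\le J),\qquad\theta^*=(2/3,\ \vartheta_J).
$$
Since $\|\vartheta_j\|_2\le1/3$, we have $\|\theta^*\|_2\le1$.

Divide the first $Jn$ rounds into $J$ phases of length $n$. Any remaining rounds reuse the features of phase $J$ and contribute nonnegative gaps. In phase $j$, let $s_j=4^j\varepsilon\sqrt k$, and give the arms of type $x$ the feature
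$$
\Big(\tfrac32\big(\mu_0-s_j\langle x,\vartheta_{j-1}\rangle\big),\ s_jx\Big).
$$
By (10), $\|s_jx\|_2\le1/4$. The first coordinate has absolute value at most $\frac32(\frac12+\frac1{12})=\frac78$. The feature therefore has norm below 1.

The mean of type $x$ in phase $j$ is
$$
\mu_0+\varepsilon\langle x,u_j\rangle,\qquad\text{where }u_j=\sum_{l=j}^J4^{j-l}\sigma_l .
$$
Coordinate $a$ of $u_j$ has sign $\sigma_{j,a}$ and absolute value in $[2/3,4/3]$. By (10), all means lie in $[\mu_0/2,3\mu_0/2]$, and $v\ge3\mu_0/8$ on this interval. The best type in phase $j$ is $\sigma_j$. Each coordinate in which $x$ differs from $\sigma_j$ lowers its mean by at least $4\varepsilon/3$.

**Indistinguishability.** Fix $j$, $a$ and all signs other than $\sigma_{j,a}$, and compare the two values of $\sigma_{j,a}$. The features in phases $1,\dots,j$ are identical in the two cases. In phase $l\le j$, each mean differs by $2\varepsilon4^{l-j}$.

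We use the chain rule for relative entropy and the bound $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le(p-p')^2/v(p')$. The two laws of the interaction through phase $j$ have relative entropy at most
$$
\sum_{l\le j}Kn\,\frac{4\varepsilon^216^{l-j}}{3\mu_0/8}\le\frac16\cdot\frac{16}{15}<\frac12 .
$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Now consider any round of phase $j$ and any position in the list. Averaged over $\sigma_{j,a}$, the type in that position disagrees with $\sigma_j$ in coordinate $a$ with probability at least $(1-1/2)/2=1/4$. Summing over phases, rounds, positions and coordinates, the average total gap is at least
$$
JnKk\cdot\frac14\cdot\frac{4\varepsilon}3=\frac{Jk}{24}\sqrt{\mu_0Kn}\ge\frac k{34}\sqrt{\mu_0KJT}\ge\frac d{320}\sqrt{\mu_0KTL}.
$$
Some choice of signs attains at least this average. ∎

### C.2 Proof of Theorem 3

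**Part 1.** Use Lemma 5 with $\mu_0=1/2$. Let every chosen arm be triggered, and let $R=(2B_v/\sqrt K)\sum_{i\in S}X_i$. Conditions 1 and 2 are clear. Condition 3 holds for every $\lambda\ge1$, because $2B_v/\sqrt K\le B_1$ and
$$
\frac{2B_v}{\sqrt K}\sum_{i\in S}|\zeta_i|\le B_v\sqrt{\sum_{i\in S}4\zeta_i^2}\le B_v\sqrt{\sum_{i\in S}\frac{\zeta_i^2}{v(\mu_i)}} .
$$
The regret is $2B_v/\sqrt K$ times the total gap in Lemma 5. It is therefore at least $B_vd\sqrt{TL}/230$.

**Part 2.** Use Lemma 5 with $\mu_0=1/(2K)$. Cascade feedback is a function of the $K$ outcomes, so the lemma applies. Since $\mu_t^{\max}\le3/(4K)$, the regret in round $t$ is
$$
\prod_{i\in S_t}(1-\mu_{t,i})-(1-\mu_t^{\max})^K\ge(1-\mu_t^{\max})^{K-1}\sum_{i\in S_t}(\mu_t^{\max}-\mu_{t,i})\ge\frac14\sum_{i\in S_t}(\mu_t^{\max}-\mu_{t,i}).
$$
For the first inequality, write each factor as $(1-\mu_t^{\max})+(\mu_t^{\max}-\mu_{t,i})$ and expand. The total regret is at least $d\sqrt{TL}/1900$. ∎

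### C.3 Proof of Proposition 1

Take $d$ groups of $K$ arms, and give every arm of group $a$ the standard basis vector $e_a$ as its feature. An action selects a group. With probability $p=4B_v^2/(B_1^2K)\le1$, decided by an independent coin, the whole group is triggered. Otherwise no arm is triggered.

Let $R=B_1\sum_{i\in\tau}X_i$, so that $r(S;\mu)=B_1p\sum_{i\in S}\mu_i$. Conditions 1 and 2 hold. Condition 3 holds with $\lambda=1$, because $B_1\sqrt{pK}/2=B_v$ and
$$
B_1p\sum_{i\in S}|\zeta_i|\le\frac{B_1\sqrt{pK}}2\sqrt{\sum_{i\in S}\frac{p\,\zeta_i^2}{v(\mu_i)}} .
$$

Let $\theta^*=e_{a^*}$, with $a^*$ uniform in $[d]$. Couple the run with a reference run that uses the same coins and the same internal randomness, but in which every outcome is zero. The reference run is independent of $a^*$, and the two runs agree until group $a^*$ is first triggered.

Before round $t$, the reference run triggers at most $p(t-1)$ groups in expectation. For $t\le\lceil d/(4p)\rceil\le T$, it follows that
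$$
\Pr[S_t=a^*]\le\frac{p(t-1)+1}d\le\frac34 .
$$
Each mistake costs $B_1pK$. The average regret is therefore at least $\frac14B_1pK\cdot\frac d{4p}=B_1Kd/16$. ∎

### C.4 Proof of Proposition 2

Take the family of Lemma 5 with list length 1 and $\mu_0=1/2$. Replace each arm by a group of $K$ independent copies, and let an action select a group.

Call the outcomes of the selected group *balanced* if both 0 and 1 occur at least $K/8$ times. Choose a uniformly random arm of the group, and let $y$ be its outcome. The triggered set $\tau$ is defined as follows.

- If the outcomes are balanced, $\tau$ is a uniformly random subset of size $K/8$ of the arms with outcome $y$.
- Otherwise, $\tau$ is a uniformly random subset of size $K/8$ of the whole group.

In both cases $\Pr[i\in\tau\mid X]=1/8$ for every arm of the group. Hence $\mathbb E[X_i\mid i\in\tau]=\mathbb E[X_i]$.

Let $R=(2B_v/\sqrt K)\sum_{i\in\tau}X_i$, so that $r(S;\mu)=\frac{B_v}{4\sqrt K}\sum_{i\in S}\mu_i$. This function is monotone. By Cauchy–Schwarz and $v\le1/4$, it satisfies (1) with coefficients $(B_v,2B_v/\sqrt K,2)$.

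The arms of a group are exchangeable. Thus $\tau$ is uniform among subsets of size $K/8$ and is independent of $y$, while $y$ is a single Bernoulli sample with the group's mean. When the outcomes are balanced, the feedback consists of $\tau$ with every outcome equal to $y$.

All means lie in $[1/4,3/4]$. By Hoeffding's inequality, the probability that some round is unbalanced is at most $2Te^{-K/32}\le2T^{-3}$. Up to this total variation error, any learner can therefore be simulated by one that sees a single outcome per round.

The sum of the gaps in the means is at most $T/2$. Lemma 5 now shows that, on some instance,
$$
\mathrm{Reg}(T)\ge\frac{B_v\sqrt K}4\Big(\frac d{320}\sqrt{\tfrac12T\log T}-T^{-2}\Big)=\Omega\big(B_vd\sqrt{KT\log T}\big).\qquad∎
$$
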